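# Unbiased and Length-Invariant Policy Optimization: Impossibility for All Estimators and the Exact Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. (2026) proved that, with outcome rewards, no weight depending only on response length makes the GRPO gradient estimator both unbiased and length-neutral. Their proof requires policies of deterministic length, and it leaves open weights that use token position, context, score geometry or finer credit assignment. We settle the question for *every* estimator computed from a group of $G$ on-policy rollouts, at a single policy. Let $\Gamma(\ell)$ be the mean score magnitude at length $\ell$. An estimator can be unbiased for every reward, with expected size bounded over response lengths, if and only if $\Gamma$ is bounded. The impossibility persists if the reward is known to within any positive tolerance. For noisy rewards, it persists when unbiasedness is weakened to ascent. We also determine the tradeoff exactly. Along any fixed direction, the least worst-case bias of an estimator of size at most $B$ is

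$$\sup_{t\ge0}\Big\{\tfrac12\,\mathbb E\big[\Gamma(L)\mathbf 1\{\Gamma(L)>t\}\big]-B\big(1-\mathbb P(\Gamma(L)\le t)^G\big)\Big\}.$$

Weights that use all the lengths in the group attain this frontier. Weights that use only a response's own length, including all interpolations between GRPO and Dr. GRPO, in general do not.

## 1 Introduction

Group Relative Policy Optimization (GRPO; Shao et al. 2024) trains a language model by sampling several responses to a prompt and comparing their final rewards. It divides each response's contribution by the response's length. Liu et al. (2025) showed that this biases the gradient, and removed the division in Dr. GRPO. DAPO (Yu et al. 2025) and VL Norm (He et al. 2025) use normalizations that involve the other sampled lengths.

Ding et al. (2026) identified a conflict behind these choices. They formalized *gradient unbiasedness* (P1) and *length neutrality* (P2), and proved that no weight $f(L)$ has both. Their argument evaluates P1 on policies whose length is almost surely constant, which excludes ordinary softmax policies. They explicitly place richer estimators outside its scope. They also present the family $f_\alpha(L)=L^{\alpha-1}$ as the Pareto frontier, without a proof of optimality. Schwab (2026) subsequently showed that the particular weight $1/L$ can produce a descent direction.

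Two questions remain: whether a richer estimator can avoid the conflict, and what the best compromise is. This paper answers the first, and answers the second exactly along any fixed direction.

> **Main Result (Informal).** If score magnitudes are unbounded in the response length, no estimator of any form is both unbiased and length-neutral. Under a token budget the two properties can coexist, but only at an update size proportional to the largest mean score magnitude. The bias forced by a smaller update size is given by an explicit formula.

We make three contributions.

- We prove impossibility for arbitrary randomized estimators at one policy, with weaker forms of P1 and P2, under a condition that is necessary and sufficient (Theorem 5).
- We find the exact frontier along any direction, for every policy and group size (Theorem 9). We deduce dimension-free bounds on the cost of unbiasedness (Corollary 11) and show that length-only weights are suboptimal (Corollary 12).
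- Under a token budget, we remove the fixed-length assumption from the impossibility for length-only weights. We extend it to arbitrary positive trajectory weights for fully expressive policies, and show that it fails for randomized token weights (Theorem 14).

## 2 Preliminaries

**Responses and scores.** Fix a prompt, a finite vocabulary and a parameter $\theta\in\mathbb R^d$. Let $\Omega$ be the countable set of complete responses $o$ with $\pi(o):=\pi_\theta(o)>0$. A response has length $L(o)$ and score

$$S(o)=\nabla_\theta\log\pi_\theta(o)=\sum_{t=1}^{L(o)}s_t(o),\qquad s_t(o)=\nabla_\theta\log\pi_\theta(o_t\mid o_{<t}).$$

Write $\Omega_\ell$ for the finite set of responses of length $\ell$. Put $p_\ell=\pi(\Omega_\ell)$ and $\mathcal L=\{\ell:p_\ell>0\}$. Under a token budget, $\Omega$ is finite.

**Outcome rewards.** A *reward* is a function $r:\Omega\to[0,1]$. A rollout $o$ receives a binary outcome $Y\sim\mathrm{Bernoulli}(r(o))$, and the objective is $J(r)=\mathbb E[r(o)]$. We write $R$ for a *deterministic* reward, meaning one with values in $\{0,1\}$. For $\delta>0$, the *ball* $\mathcal N(r^\star,\delta)$ consists of the rewards $r$ with $\sup_o|r(o)-r^\star(o)|<\delta$.

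**Group-relative estimators.** A group consists of $G\ge2$ independent pairs $(o_i,Y_i)$. Put $L_i=L(o_i)$, $S_i=S(o_i)$ and $\tilde A_i=Y_i-\frac1G\sum_jY_j$. Bold letters denote $G$-tuples. Ding et al. study

$$\hat g_f=\frac1G\sum_{i=1}^G f(L_i)\tilde A_iS_i .$$

The choice $f=1$ is Dr. GRPO. The choice $f(L)=1/L$ is GRPO without its standard-deviation factor. Independence gives

$$\mathbb E_r[\hat g_f]=\Big(1-\frac1G\Big)\,\mathbb E\big[(r-J(r))f(L)S\big].\tag{1}$$

**General estimators.** An *estimator* is any measurable map $\hat g(\mathbf o,\mathbf Y,\xi)\in\mathbb R^d$, where $\xi$ is an independent random seed. We assume it is integrable under the rewards considered. It may depend arbitrarily on the policy and on side information fixed in advance, such as a trained critic. It sees the unknown reward only through $\mathbf Y$. This covers token weights, baselines, normalizations and gradient clipping.

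## 3 Main Result: Impossibility for All Estimators

**Notation and setup.** Two assumptions are in force throughout.

**Assumption 1 (Regularity).** Generation terminates almost surely, $S$ is integrable with $\mathbb E S=0$, and $\nabla J(r)=\mathbb E[rS]$ for every reward $r$.

This is automatic for a differentiable policy under a token budget.

**Assumption 2 (Update scale).** Update size is measured by a nonzero seminorm $\rho$ on $\mathbb R^d$, for example a norm or a projection $|\langle v,\cdot\rangle|$.

Define the *score profile*, its supremum and its mean:

$$\Gamma(\ell)=\mathbb E[\rho(S)\mid L=\ell],\qquad \Gamma^\star=\sup_{\ell\in\mathcal L}\Gamma(\ell),\qquad \bar\Gamma=\mathbb E\,\Gamma(L)<\infty .$$

Let $\mathcal V=\{v:|\langle v,x\rangle|\le\rho(x)\text{ for all }x\}$, and put $\Gamma_v(\ell)=\mathbb E[\,|\langle v,S\rangle|\mid L=\ell]$.

**Definition 3 (Unbiasedness P1, and ascent).** An estimator satisfies *P1* on a set of rewards if there is $c>0$ such that $\mathbb E_r\hat g=c\nabla J(r)$ on that set. It satisfies *ascent* on the set if $\langle\mathbb E_r\hat g,\nabla J(r)\rangle>0$ for every member $r$ with $\nabla J(r)\neq0$.

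**Definition 4 (Length neutrality P2, and level).** Let $\hat g=\frac1G\sum_iU_i$, where the contributions $U_i$ are functions of $(\mathbf o,\mathbf Y,\xi)$. The estimator satisfies *P2* at $r$ if, for each $i$ and $\mathbf y$, the quantity

$$\mathbb E_r[\rho(U_i)\mid\mathbf L=\boldsymbol\ell,\ \mathbf Y=\mathbf y]$$

is finite and is the same for all $\boldsymbol\ell$ at which it is defined. The *level* of $\hat g$ at $r$ is

$$B_r(\hat g)=\sup_{\boldsymbol\ell\in\mathcal L^G}\mathbb E_r[\rho(\hat g)\mid\mathbf L=\boldsymbol\ell].$$

For $U_i=f(L_i)\tilde A_iS_i$, this P2 is exactly the condition of Ding et al. at nonzero advantages. For general estimators we condition on all the lengths, since otherwise a cyclic relabeling of the contributions would make Dr. GRPO neutral.

There are finitely many pairs $(i,\mathbf y)$, so the triangle inequality gives

$$\text{P2 at }r\quad\Longrightarrow\quad B_r(\hat g)<\infty .$$

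Finite level is much weaker than P2. It tolerates any bounded imbalance between lengths, and it does not depend on how $\hat g$ is split into contributions.

**Theorem 5 (Impossibility for all estimators).** *If $\Gamma^\star=\infty$, the following hold.*

*(a) No estimator satisfies P1 on the deterministic rewards and has finite level at each of them.*

*(b) For any reward $r^\star$ and any $\delta>0$, no estimator satisfies P1 on $\mathcal N(r^\star,\delta)$ and has finite level at each reward in this ball.*

*(c) If $\rho$ is a norm and $\delta>0$, no estimator satisfies ascent on $\mathcal N(\frac12,\delta)$ and has finite level at the constant reward $\frac12$.*

*Conversely, if $\Gamma^\star<\infty$, then Dr. GRPO satisfies P1 and ascent on all rewards, with level at most $\Gamma^\star$.*

*Proof.* The converse follows from (1) and $|\tilde A_i|\le1$. Steps 1 and 2 prove (a), and Steps 3 to 6 prove (b) and (c).

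**Step 1: Flipping one reward.** Fix $\ell\in\mathcal L$. Let $\mathcal R$ be the finite set of deterministic rewards with prescribed values outside $\Omega_\ell$. Suppose that $\mathbb E_R\hat g=c\nabla J(R)$ and $B_R(\hat g)\le B$ for all $R\in\mathcal R$. We claim that

$$c\,\Gamma(\ell)\le2GB.\tag{2}$$

Let $\hat g_R$ be the estimator evaluated with $Y_i=R(o_i)$, using the same rollouts and seed for every $R$. For $o\in\Omega_\ell$, let $R^o$ be $R$ with its value at $o$ flipped. The gradients for $R$ and $R^o$ differ by $\pm\pi(o)S(o)$. The two estimates agree unless $o$ is sampled. Hence

$$c\,\pi(o)\rho(S(o))\le\mathbb E\big[(\rho(\hat g_R)+\rho(\hat g_{R^o}))\,\mathbf 1\{o\text{ is sampled}\}\big].$$

Average over uniform $R\in\mathcal R$, noting that $R^o$ is then also uniform, and sum over $o\in\Omega_\ell$. The count $N_\ell=\#\{i:L_i=\ell\}$ is a function of $\mathbf L$, so

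$$c\,p_\ell\Gamma(\ell)\le\frac2{|\mathcal R|}\sum_{R\in\mathcal R}\mathbb E[N_\ell\,\rho(\hat g_R)]\le2B\,\mathbb EN_\ell=2BGp_\ell .$$

This proves (2).

**Step 2: Proof of (a).** Suppose such an estimator exists. Give $\{0,1\}^\Omega$ the product topology, and let $\mathcal C_n=\{R:B_R(\hat g)\le n\}$. For fixed $\boldsymbol\ell$, the value $\mathbb E_R[\rho(\hat g)\mid\mathbf L=\boldsymbol\ell]$ depends on finitely many coordinates of $R$. Thus each $\mathcal C_n$ is closed.

These sets cover a compact metrizable space. By the Baire category theorem, some $\mathcal C_n$ contains all rewards with prescribed values on some finite set of responses. Step 1 then gives $c\,\Gamma(\ell)\le2Gn$ for every length not occurring in that finite set. Each $\Gamma(\ell)$ is finite, so $\Gamma^\star<\infty$, a contradiction.

**Step 3: At finite level, the mean update is a continuous polynomial in the reward.** Let $H$ be the space of finitely supported functions $h:\Omega\to\mathbb R$, with the norm

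$$\|h\|_H=\sum_\ell p_\ell\,\bar h(\ell),\qquad\bar h(\ell)=\max_{o\in\Omega_\ell}|h(o)| .$$

Suppose that $\eta\le r_0\le1-\eta$ for some $\eta>0$, and that $B:=B_{r_0}(\hat g)<\infty$. Define

$$Z_i=\frac{Y_i-r_0(o_i)}{r_0(o_i)(1-r_0(o_i))},\qquad M(h)=\mathbb E_{r_0}\Big[\hat g\prod_{i=1}^G\big(1+h(o_i)Z_i\big)\Big].\tag{3}$$

The map $M$ is a polynomial on every finite-dimensional subspace of $H$. When $r_0+h$ is a reward, the product in (3) is the likelihood ratio of the outcomes, so $M(h)=\mathbb E_{r_0+h}\hat g$.

We have $|Z_i|\le1/\eta$. By telescoping, the products for $h$ and $k$ differ by at most

$$\sum_i\frac{\overline{(h-k)}(L_i)}{\eta}\prod_{j\ne i}\Big(1+\frac{\bar h(L_j)+\bar k(L_j)}\eta\Big).$$

This bound depends only on the independent lengths. Conditioning on $\mathbf L$ gives

$$\rho(M(h)-M(k))\le\frac{BG}{\eta}\,\|h-k\|_H\Big(1+\frac{\|h\|_H+\|k\|_H}\eta\Big)^{G-1}.\tag{4}$$

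**Step 4: The true gradient is discontinuous in the same norm.** Put $Th=\mathbb E[hS]$. We construct $k_n\in H$ with

$$\|k_n\|_H\to0,\qquad\rho(Tk_n)=1.\tag{5}$$

Choose a basis $v_1,\dots,v_m\in\mathcal V$ of $(\ker\rho)^\perp$. Equivalence of norms on $\mathbb R^d/\ker\rho$ gives $\rho\le C\sum_j|\langle v_j,\cdot\rangle|$ for some $C$. Since $\Gamma$ is unbounded, so is $\Gamma_v$ for some $v\in\mathcal V$.

The function $k=\operatorname{sign}\langle v,S\rangle\,\mathbf 1_{\Omega_\ell}$ satisfies $\|k\|_H\le p_\ell$ and $\rho(Tk)\ge p_\ell\Gamma_v(\ell)$. Dividing $k$ by $\rho(Tk)$, along lengths with $\Gamma_v(\ell)\to\infty$, gives (5).

**Step 5: Proof of (b).** Suppose such an estimator exists. Take $0<\eta<\frac12\min(\delta,1)$ and $r_0=(1-2\eta)r^\star+\eta$. If $\max|h|\le\eta$, then $r_0+h\in\mathcal N(r^\star,\delta)$. Step 3 therefore applies, and P1 gives $M(h)-M(0)=c\,Th$ for these $h$.

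Both sides are polynomial along lines through the origin, so the identity holds on all of $H$. By (5), $\rho(M(k_n)-M(0))=c$ for every $n$. This contradicts (4).

**Step 6: Proof of (c).** Suppose such an estimator exists. Apply Step 3 with $r_0=\frac12$, so that $\nabla J(r_0+h)=Th$. Let $\mathcal W=T(H)\subseteq\mathbb R^d$, and let $Q:\mathcal W\to H$ be a linear right inverse of $T$. We first show that

$$\langle M(h),w\rangle=0\qquad\text{for all }h\in\ker T\text{ and }w\in\mathcal W.\tag{6}$$

If $h\in\ker T$ and $\max|h|<\min(\delta,\frac12)$, ascent gives $\langle M(h+tQw),tw\rangle\ge0$ for all small real $t$. Divide by $|t|$ and let $t\to0$ from each side. This proves (6) for such $h$, and polynomiality along lines extends it to all of $\ker T$.

Since $\rho$ is a norm, we may pass to a subsequence in (5) with $Tk_n\to u\in\mathcal W$ and $u\ne0$. Put $h_n=QTk_n-k_n$. Then $h_n\in\ker T$, and $h_n\to Qu$ in $H$ because $\mathcal W$ is finite-dimensional. By (4) and (6),

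$$\langle M(tQu),u\rangle=\lim_n\langle M(th_n),u\rangle=0\qquad\text{for every }t.$$

For small $t>0$, the reward $r=\frac12+tQu$ lies in $\mathcal N(\frac12,\delta)$. It has $\nabla J(r)=tu\neq0$ and $\langle\mathbb E_r\hat g,\nabla J(r)\rangle=0$, contradicting ascent. ∎

**Scope of the theorem.** Ding et al. fix the reward and vary the policy. Theorem 5 fixes the policy and varies the reward, so the two sets of hypotheses are not nested. For general estimators, some variation of the reward is necessary: the constant estimator $\hat g=\nabla J(r^\star)$ satisfies P1 and P2 at $r^\star$. Part (b) shows that arbitrarily little variation suffices. Section 4.4 returns to the weights and the separation hypothesis of Ding et al.

**Remark 6 (Critics and process rewards).** By (b), a critic that knows every success probability to within $\delta>0$ does not remove the obstruction. The theorem also applies to any estimator required to be unbiased for all process rewards, because outcome rewards are the case in which the intermediate rewards vanish.

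### 3.1 Examples

**Example 7 (Softmax policies).** Suppose one coordinate of $\theta$ is a bias on the end-of-sequence logit. Suppose also that the stopping probability $q_t$ at each step is at least $q>0$, as it is when logits are bounded. That coordinate of $S$ equals $1-\sum_{t\le L}q_t$, or $-\sum_{t\le L}q_t$ for a truncated response. For the Euclidean norm, therefore,

$$\Gamma(\ell)\ge q\ell-1 .$$

Without a token budget, every such policy has $\Gamma^\star=\infty$. With a budget, $\Gamma^\star$ grows at least linearly in the budget.

**Example 8 (Part (c) needs noisy rewards).** Let that bias be the only parameter, and let $q_t=\frac12$. Then $S=1-L/2$, which is positive only on the single response of length one. If that response has reward $0$, then $\nabla J(R)=\mathbb E[RS]\le0$. If it has reward $1$, then $\nabla J(R)=-\mathbb E[(1-R)S]\ge0$. So the bounded estimator $(2Y_1-1)\mathbf 1\{L_1=1\}$ satisfies ascent on all deterministic rewards, although $\Gamma^\star=\infty$.

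## 4 Corollaries and Analysis

### 4.1 The Exact Tradeoff

Normalize $c=1$. Taking suprema over deterministic rewards, define the worst-case level, the worst-case bias and the frontier:

$$B(\hat g)=\sup_RB_R(\hat g),\qquad\varepsilon(\hat g)=\sup_R\rho\big(\mathbb E_R\hat g-\nabla J(R)\big),\qquad\varepsilon^\star(B)=\inf_{B(\hat g)\le B}\varepsilon(\hat g).$$

For $\Lambda\subseteq\mathcal L$, put $p(\Lambda)=\sum_{\ell\in\Lambda}p_\ell$. A group contains a length in $\Lambda$ with probability $\varphi(p(\Lambda))$, where $\varphi(p)=1-(1-p)^G$. Define

$$F_G(B;\Gamma)=\sup_{\Lambda\subseteq\mathcal L}\Big\{\frac12\sum_{\ell\in\Lambda}p_\ell\Gamma(\ell)-B\,\varphi(p(\Lambda))\Big\}.\tag{7}$$

**Theorem 9 (Exact frontier).** *For every $B>0$, with or without a token budget,*

$$\sup_{v\in\mathcal V}F_G(B;\Gamma_v)\le\varepsilon^\star(B)\le F_G(B;\Gamma).$$

*In particular, if $\rho=|\langle v,\cdot\rangle|$, then $\varepsilon^\star(B)=F_G(B;\Gamma)$. The upper bound is achieved, simultaneously for all rewards including noisy ones, by an estimator*

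$$\hat g=\sum_{i=1}^Gw_i(\mathbf L)\big(Y_i-\tfrac12\big)S_i,\qquad w_i\ge0.\tag{8}$$

*The supremum in (7) may be restricted to the sets $\{\ell:\Gamma(\ell)>t\}$ with $t\ge0$.*

*Proof.* **Step 1: Lower bound.** Let $B(\hat g)\le B$, and fix $v\in\mathcal V$ and $\Lambda\subseteq\mathcal L$. The rewards $R^\pm=\mathbf 1\{L\in\Lambda,\ \pm\langle v,S\rangle>0\}$ satisfy

$$\langle v,\nabla J(R^+)-\nabla J(R^-)\rangle=\sum_{\ell\in\Lambda}p_\ell\Gamma_v(\ell).$$

The coupled estimates $\hat g_{R^+}$ and $\hat g_{R^-}$ agree unless some $L_i\in\Lambda$. Conditioning on $\mathbf L$ gives $\rho(\mathbb E\hat g_{R^+}-\mathbb E\hat g_{R^-})\le2B\varphi(p(\Lambda))$. Hence

$$\sum_{\ell\in\Lambda}p_\ell\Gamma_v(\ell)\le2\varepsilon(\hat g)+2B\varphi(p(\Lambda)).$$

**Step 2: Sharing the level within a group.** Write $D_\ell=\frac12p_\ell\Gamma(\ell)$ and $F=F_G(B;\Gamma)$. We find shares $x_i(\boldsymbol\ell)\ge0$ with $\sum_ix_i(\boldsymbol\ell)\le1$ such that

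$$z_\ell:=B\,\mathbb E\sum_ix_i(\mathbf L)\mathbf 1\{L_i=\ell\}\le D_\ell,\qquad\sum_\ell(D_\ell-z_\ell)\le F.\tag{9}$$

This is a deficiency form of Border's (1991) theorem on auctions. We prove it by the network-flow method (see Che, Kim and Mierendorff 2013).

First let $\mathcal L$ be finite. Build a network with three kinds of arcs:

- from the source to each $\boldsymbol\ell\in\mathcal L^G$, with capacity $B\,\mathbb P(\mathbf L=\boldsymbol\ell)$;
- from $\boldsymbol\ell$ to each length occurring in it, with infinite capacity;
- from each length $\ell$ to the sink, with capacity $D_\ell$.

Consider a cut of finite capacity, and let $\Lambda$ be the set of lengths on its sink side. Every tuple meeting $\Lambda$ must also lie on the sink side. The capacity of the cut is therefore at least

$$B\varphi(p(\Lambda))+\sum_{\ell\notin\Lambda}D_\ell\ \ge\ \sum_\ell D_\ell-F.$$

By the max-flow min-cut theorem, there is a flow of value at least $\sum_\ell D_\ell-F$. Let $x_i(\boldsymbol\ell)$ be the flow from $\boldsymbol\ell$ to $\ell_i$, divided by $B\,\mathbb P(\mathbf L=\boldsymbol\ell)\,\#\{j:\ell_j=\ell_i\}$. Then $z_\ell$ is the flow from $\ell$ to the sink, and (9) holds.

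For infinite $\mathcal L$, merge all lengths above $n$ into one symbol whose arc to the sink has capacity zero. The finite case gives shares $x^{(n)}$ with $z^{(n)}_\ell\le D_\ell$ and

$$\sum_\ell(D_\ell-z_\ell^{(n)})\le F+\sum_{\ell>n}D_\ell .$$

The last sum tends to zero because $\bar\Gamma<\infty$. A diagonal subsequence of $x^{(n)}$ converges pointwise on the countable set $\mathcal L^G$. Along it, each $z_\ell^{(n)}$ converges by bounded convergence. Fatou's lemma gives (9) for the limit.

**Step 3: The estimator.** In (8), take $w_i=2Bx_i(\mathbf L)/\Gamma(L_i)$ if $\Gamma(L_i)>0$, and $w_i=1/G$ otherwise. For every reward,

$$\mathbb E_r[\rho(\hat g)\mid\mathbf L]\le\tfrac12\sum_iw_i\Gamma(L_i)\le B .$$

Put $\kappa(\ell)=z_\ell/D_\ell\in[0,1]$, with $\kappa(\ell)=1$ when $D_\ell=0$. Then $\mathbb E\sum_iw_i\mathbf 1\{L_i=\ell\}=p_\ell\kappa(\ell)$. Given $\mathbf L$, the law of $(o_i,Y_i)$ depends only on $L_i$. Hence

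$$\mathbb E_r\hat g=\mathbb E[\kappa(L)(r-\tfrac12)S].$$

Since $\nabla J(r)=\mathbb E[(r-\frac12)S]$, we obtain

$$\rho(\mathbb E_r\hat g-\nabla J(r))\le\tfrac12\mathbb E[(1-\kappa(L))\rho(S)]=\sum_\ell(D_\ell-z_\ell)\le F .$$

**Step 4: Threshold sets.** Given $\Lambda$, put $t=2B\varphi'(p(\Lambda))\ge0$ and $\Lambda'=\{\Gamma>t\}$. By concavity of $\varphi$, replacing $\Lambda$ by $\Lambda'$ increases the objective in (7) by at least

$$\tfrac12\mathbb E\big[(\Gamma(L)-t)(\mathbf 1_{\Lambda'}(L)-\mathbf 1_\Lambda(L))\big]\ge0 .\qquad∎$$

**Remark 10 (Exactly constant update size).** The same bounds hold if we require $\mathbb E_r[\rho(\hat g)\mid\mathbf L]=B$ identically. With probability $x_i(\mathbf L)$, output $B(2Y_i-1)S_i/\Gamma(L_i)$. With the remaining probability, output $\pm Be$ with a fair sign, where $\rho(e)=1$. In either case add the terms of (8) with $\Gamma(L_i)=0$, on which $\rho$ vanishes. The mean is unchanged, and the conditional size is exactly $B$.

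### 4.2 Quantifying the Cost of Unbiasedness

Let $B_0$ be the infimum of $B(\hat g)$ over estimators with $\mathbb E_R\hat g=\nabla J(R)$ for all deterministic $R$.

**Corollary 11 (Dimension-free bounds).** *For every seminorm $\rho$,*

$$\frac{\Gamma^\star}{2G}\le B_0\le\frac{\Gamma^\star}{2G}+\Big(1-\frac1G\Big)\frac{\bar\Gamma}2 .$$

*Moreover, let $\rho$ be the Euclidean norm and $\mu>0$. If $\langle\mathbb E_r\hat g,\nabla J(r)\rangle\ge\mu\|\nabla J(r)\|^2$ on some ball $\mathcal N(\frac12,\delta)$, then $B_{1/2}(\hat g)\ge\mu\Gamma^\star/(2G)$.*

*Proof.* The lower bound on $B_0$ is (2). For the upper bound, assume $0<\Gamma^\star<\infty$, since the other cases are immediate. The inequality $(1-p)^{G-1}(1+(G-1)p)\le1$ rearranges to

$$\frac1{\varphi(p)}\le\frac1{Gp}+1-\frac1G .$$

Also $\sum_{\ell\in\Lambda}D_\ell\le\frac12\min\{p(\Lambda)\Gamma^\star,\bar\Gamma\}$. Together these give $F_G(B;\Gamma)=0$ when $B$ is the stated upper bound. Then $\kappa\equiv1$ in the proof of Theorem 9, and (8) is unbiased.

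For the last claim, use (3) with $r_0=\frac12$, so that $|Z_i|=2$. For a response $o$, put

$$K_o=\frac{d}{dt}M(t\mathbf 1_o)\Big|_{t=0}=\mathbb E_{1/2}\Big[\hat g\sum_i\mathbf 1\{o_i=o\}Z_i\Big].$$

Add the assumed inequalities at the rewards $\frac12\pm t\mathbf 1_o$, divide by $2t^2$, and let $t\to0$. This gives $\langle K_o,\pi(o)S(o)\rangle\ge\mu\|\pi(o)S(o)\|^2$, and hence $\|K_o\|\ge\mu\pi(o)\|S(o)\|$. Summing over $o\in\Omega_\ell$,

$$\mu p_\ell\Gamma(\ell)\le2\,\mathbb E_{1/2}[N_\ell\|\hat g\|]\le2Gp_\ell B_{1/2}(\hat g).\qquad∎$$

For the policies of Example 7 and fixed $G$, the level of every unbiased estimator thus grows at least linearly with the token budget.

### 4.3 Quantifying the Loss from Length-Only Weights

**Corollary 12 (Length-only weights are not optimal).** *Let $\rho=|\langle v,\cdot\rangle|$. Suppose $\mathbb E[\langle v,S\rangle\mid L]=0$, so that moving along $v$ preserves the length distribution to first order. If $f\ge0$ and $B(\hat g_f)\le B$, then for every group size*

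$$\varepsilon(\hat g_f)\ge\mathbb E\big(\tfrac12\Gamma(L)-B\big)_+=F_1(B;\Gamma).$$

*If $\inf_\ell\Gamma(\ell)<2B<\Gamma^\star$, this bound is strictly larger than $\varepsilon^\star(B)$.*

*Proof.* Put $X=\langle v,S\rangle$ and $\tilde f=(1-1/G)f$. The hypothesis gives $\mathbb E[X_+\mid L]=\Gamma(L)/2$. Take $R=\mathbf 1\{X>0\}$, and condition on all lengths being $\ell$. The computation behind (1) shows that $\langle v,\hat g_f\rangle$ has conditional mean $\tilde f(\ell)\Gamma(\ell)/2$. This is therefore at most $B$.

Now take $\Lambda=\{\Gamma>2B\}$ and $R=\mathbf 1\{X>0,\ L\in\Lambda\}$. By (1),

$$\langle v,\nabla J(R)-\mathbb E_R\hat g_f\rangle=\tfrac12\mathbb E[(1-\tilde f(L))\Gamma(L)\mathbf 1_\Lambda(L)]\ge\mathbb E\big(\tfrac12\Gamma(L)-B\big)_+ .$$

For strictness, the objective in (7) is continuous on the compact space $\{0,1\}^{\mathcal L}$, so it has a maximizer. If the maximizer has mass $p\in(0,1)$, then $\varphi(p)>p$ gives $F_G<F_1$. Otherwise $F_G=(\frac12\bar\Gamma-B)_+$. This is also less than $F_1$, because $\frac12\Gamma(L)-B$ takes both signs. ∎

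**Example 13 (Rare long responses).** Let $G=16$. Suppose $\langle v,S\rangle=\pm1$ on short responses, which have probability $0.98$, and $\langle v,S\rangle=\pm30$ on long ones, with fair signs at each length. The largest possible gradient along $v$ is $0.79$. Theorem 9 and Corollary 12 give the following values, rounded to three decimals.

| Level $B$ | 0.5 | 0.75 | 1.09 | 5 | 15 |
|---|---|---|---|---|---|
| Optimal bias $\varepsilon^\star(B)$ | 0.290 | 0.093 | 0 | 0 | 0 |
| Lower bound for every $\hat g_f$ | 0.290 | 0.285 | 0.278 | 0.200 | 0 |

Estimator (8) is unbiased at level $1.09$. An unbiased length-only weight needs level at least $15$.

### 4.4 Exact Neutrality under a Token Budget

Now let $\Omega$ be finite. Finite level is then attainable, so we ask whether P2 itself is.

Call a nonconstant deterministic reward $R$ *separating* if, for some $y\in\{0,1\}$, the function

$$\gamma(\ell)=\mathbb E[\rho(S)\mid L=\ell,\ R=y]$$

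takes two different values. This is the hypothesis of Ding et al. at a nonzero advantage.

Call the policy *fully expressive* if $\mathbb E[hS]=0$ only for constant $h:\Omega\to\mathbb R$. Tabular softmax policies have this property. For them, $\mathbb E[hS]=0$ says that appending a token to a prefix never changes the conditional mean of $h$.

**Theorem 14 (Trajectory weights and token weights).** *Suppose $\Omega$ is finite.*

*(a) Suppose two responses of equal length have different scores. If $\hat g_f$ satisfies P1 on a ball of rewards, or on all deterministic rewards, then it is a positive multiple of Dr. GRPO. It then violates P2 at every separating reward.*

*(b) Suppose the policy is fully expressive and $R$ is separating. Let $U_i=w_i\tilde A_iS_i$, where the integrable weights $w_i>0$ may depend on the whole group, the seed, the policy and $R$ itself. Then P1 and P2 cannot both hold at the single reward $R$.*

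*(c) Some randomized estimator satisfies P1 and P2 at all rewards. If*

$$\max_o\rho(S(o))\le\min_o\sum_t\rho(s_t(o)),\tag{10}$$

*it can be chosen with $U_i=\tilde A_i\sum_tw_{i,t}\,s_t(o_i)$ and token weights $w_{i,t}\ge0$.*

*Proof.* **(a)** Put $m=\mathbb E[f(L)S]$ and $c'=cG/(G-1)$. By (1), P1 reads

$$\mathbb E\big[r\,\big((f(L)-c')S-m\big)\big]=0 .$$

Changing $r$ at one response at a time shows that $(f(L)-c')S=m$ on all of $\Omega$. The two responses in the hypothesis force $f=c'$ at their length, so $m=0$. Hence $f(L)S=c'S$ everywhere.

At a separating reward, take an outcome pattern with $Y_i=y$ and $\tilde A_i\ne0$. The conditional size of $U_i$ is then $c'|\tilde A_i|\gamma(L_i)$, which is not constant in $L_i$.

**(b)** Put $h(o)=\frac1G\sum_i\mathbb E[w_i\tilde A_i\mid o_i=o]$, so that $\mathbb E\hat g=\mathbb E[hS]$. P1 and full expressivity make $h-cR$ constant. Thus $h$ takes a single value $h_y$ on $\{R=y\}$.

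Given $o_i=o$ with $R(o)=y$, we have $(2y-1)\tilde A_i\ge0$, and the inequality is strict with positive probability. Therefore

$$|h_y|=\frac1G\sum_i\mathbb E\big[w_i|\tilde A_i|\ \big|\ o_i=o\big]>0 .$$

Multiply by $\rho(S(o))$ and average over $\{L=\ell,R=y\}$:

$$|h_y|\,\gamma(\ell)=\frac1G\sum_i\mathbb E[\rho(U_i)\mid L_i=\ell,\ Y_i=y].$$

The other rollouts are independent of $o_i$, so P2 makes the right side independent of $\ell$. This contradicts separation.

**(c)** Put $C=\max_o\rho(S(o))$. It suffices to construct a random vector $\hat S$ with

$$\mathbb E[\hat S\mid o]=S(o),\qquad\mathbb E[\rho(\hat S)\mid o]=C .$$

Indeed, $U_i=\tilde A_i\hat S_i$ then has the same mean as the Dr. GRPO contribution, and its conditional size is $|\tilde A_i|\,C$.

Fix $e$ with $\rho(e)=1$, and let $\hat S=S+\sigma\tau e$ with a fair sign $\sigma$. Its conditional size is continuous in $\tau$, is at most $C$ at $\tau=0$, and tends to infinity with $\tau$. Some $\tau=\tau(o)$ therefore works.

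Under (10), choose instead $\lambda(o)\in[0,1]$ with $(1-\lambda)\rho(S)+\lambda\sum_t\rho(s_t)=C$. With probability $1-\lambda$, put $\hat S=S$. Otherwise put $\hat S=Ls_t$ for a uniformly random position $t$. Both required identities hold. ∎

For orthonormal token scores and the Euclidean norm, (10) reads $\sqrt{L_{\max}}\le L_{\min}$. Thus the theorem of Ding et al. does not extend verbatim to token weights. The construction achieves neutrality by making the smaller contributions noisier, and Corollary 11 shows that a level of order $\Gamma^\star/G$ cannot be avoided.

## 5 Discussion

**Why the group helps.** The lower bound of Theorem 9 rests on the fact that an estimator can react to the rewards of long responses only when the group contains one. The upper bound shows that, along a fixed direction, this is the only constraint. When a rare long response appears, the optimal estimator gives it a large share of the update. Short responses recover their share in the groups that contain no long one. A weight $f(L_i)$ cannot make this exchange.

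**Relationship to other work on length.** Schwab (2026) derives ascent criteria for inverse-length weighting and gives a three-outcome example of strict descent. Theorem 5(c) concludes only that ascent fails, and it uses noisy rewards. On the other hand, it covers every estimator of finite level at every policy with an unbounded profile. He et al. (2025) minimize variance over linear combinations, in a model where lengths are fixed and every sample gradient has mean $\nabla J$. We make neither assumption, and their weights belong to the class of Theorem 14(b). Unbiased random token masks were used by Sang et al. (2026) to save computation. Theorem 14(c) uses the same idea to equalize magnitudes.

**Relationship to classical arguments.** Averaging over unknown values to bound all unbiased estimators, as in (2), follows Godambe and Joshi (1965). The polynomial structure of expectations goes back to Halmos (1946). Moving a mean by a perturbation that the sample hardly sees is the idea of Bahadur and Savage (1956). The allocation step is due to Border (1991). Centering at $\frac12$ in (8) parallels the midpoint-differenced estimator of Aronow and Lopatto (2026), who study the minimax squared error of unbiased estimators. To our knowledge, Theorems 5, 9 and 14 are new.

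**Limitations.** We analyze a single update from a fixed number of independent on-policy rollouts, so adaptive and off-policy sampling are not covered. We take $\rho$ to be a seminorm, whereas Ding et al. allow any positively homogeneous functional. The frontier is exact for projections. For general norms we have the two-sided bounds of Theorem 9 and Corollary 11. Level and bias are worst-case quantities, and (8) requires the length distribution and the score profile. We make no claim about its variance or its performance in training.

## 6 Conclusion

When the score profile is unbounded, the conflict between unbiasedness and length neutrality holds for every estimator built from an on-policy group. Under a token budget, it becomes a lower bound on update size. Along any fixed direction the best compromise is given exactly by (7), and it is attained by weighting each response according to the lengths of the whole group.
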